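# The Limited Memory Bundle Method Can Fail on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

We ask whether the limited memory bundle method of Haarala, Miettinen and Mäkelä, which bounds the length of its search directions, can do without an upper bound on its BFGS matrices. It cannot, and its global convergence theorem is false as stated. For all admissible parameters and every deterministic initial step size rule, we construct a $C^\infty$ convex function of two variables, with bounded level sets, on which no cluster point is stationary. With unit initial steps, the failure occurs from an open set of starting points.

Two positive results hold when the level set is bounded, the line searches are finite, and the matrices used after null steps satisfy a boundedness and monotonicity condition, which can be enforced. First, with unit initial steps, failure on a convex function requires that the function be constant on a segment as long as the length bound. This length is sharp. Second, shortening the direction before the correction test restores global convergence for locally Lipschitz functions.

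**Keywords:** Nonsmooth optimization, bundle methods, limited memory methods, global convergence, counterexample.

## 1 Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathbb R^n, \tag{1}$$

where $f$ is locally Lipschitz continuous. A point $x$ is stationary if the Clarke subdifferential $\partial f(x)$ contains zero (see [5]).

The limited memory bundle method [9, 10, 11] is an established solver for large problems of this kind, and its descendants are still being developed (see, e.g., [12]). It combines the null steps and the aggregation of Vlček and Lukšan [18] with limited memory matrices [4]. We study the formulation in [9]. Theorem 12 there asserts that all cluster points are stationary, provided that the initial level set is bounded and the line searches are finite.

The method places no upper bound on its BFGS matrices. Instead, it multiplies the direction $d_k$ by

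$$\theta_k=\min\{1,\,C/\|d_k\|\}, \tag{2}$$

and it multiplies the line search parameters by the same factor. The descent argument therefore gives $\theta_kw_k\to0$ along serious steps, where $w_k$ is the stopping parameter. The proof in [9] uses $w_k\to0$. It is natural to ask whether the structure of the BFGS update, perhaps together with convexity, closes this gap.

We show that it does not. On a suitable smooth convex function in the plane, every first trial point is accepted, no correction is made, and $w_k\to\infty$ (Theorem 4). With unit initial steps, the iterates approach a nonoptimal two-point cycle from an open set of starting points (Theorem 5). Under a condition (N) on the matrices used after null steps, we then identify the cause. A convex function can defeat the method with unit initial steps only if it is constant on a segment of length $C$ (Theorem 7), and no larger number can replace $C$. Under the same condition, we give a simple repair (Theorem 8).

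The closest earlier counterexamples concern quasi-Newton methods without bundle safeguards.

- For smooth nonconvex functions, there are the examples of Powell [17], Dai [7] and Mascarenhas [15]. Diao [8] covers all Wolfe constants and memory sizes, with an unbounded planar orbit whose directions, like ours, become orthogonal to the gradient at a geometric rate.
- For nonsmooth convex functions, Asl and Overton [1, 2] prove failure of scaled memoryless BFGS on a function unbounded below. Xie [19] proves failure of full BFGS on a coercive polyhedral function.

Our functions are smooth, convex and coercive at once, and all safeguards of [9] are in force. There is no conflict with Liu and Nocedal [13], who assume uniform convexity and Wolfe steps.

We borrow from [7, 15, 17] the plan of prescribing the iterates first and interpolating afterwards. Choosing the gradients in response to the algorithm is the resisting oracle idea of [16]. Smooth convex planar counterexamples for other methods appear in [3].

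Section 2 recalls the method and derives a planar form of its update. Section 3 contains the counterexamples, Section 4 the positive results, and Section 5 some concluding remarks.

## 2 Limited Memory Bundle Method

We restate the method of [9] with accuracy tolerance zero, writing the factor $\theta_k$ explicitly in the line search tests.

**Algorithm 1.** (Limited Memory Bundle Method).

*Data:* Constants $0<t_{min}<1<t_{max}$, $C>0$ and $\varrho\in(0,1/2)$, a memory size $m\ge3$, a point $x_1$, and $\xi_1\in\partial f(x_1)$. The steps below are performed for $k=1,2,\dots$

*Step 1: (Matrix.)* If $k=1$ or the last step was serious, put $\tilde\xi_k=\xi_k$ and $\tilde\beta_k=0$, and let $D_k$ be the limited memory BFGS matrix ($D_1=I$). Otherwise, let $D_k$ be the limited memory SR1 matrix.

*Step 2: (Correction.)* Add $\varrho I$ to $D_k$ if $\tilde\xi_k^TD_k\tilde\xi_k<\varrho\|\tilde\xi_k\|^2$, or if an SR1 matrix has been corrected since the last serious step. Put $d_k=-D_k\tilde\xi_k$ and $w_k=\tilde\xi_k^TD_k\tilde\xi_k+2\tilde\beta_k$. Stop if $w_k=0$.

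*Step 3: (Line search.)* Define $\theta_k$ by (2) and select $t_I^k\in[t_{min},t_{max})$. Let $y_{k+1},\xi_{k+1},\beta_{k+1},t_k$ be the final values of $y,\xi,\beta,t$ in Algorithm 2. Put $s_k=y_{k+1}-x_k$ and $u_k=\xi_{k+1}-\hat\xi_k$, where $\hat\xi_k$ is the subgradient computed at $x_k$. A serious step sets $x_{k+1}=y_{k+1}$, and a null step sets $x_{k+1}=x_k$.

*Step 4: (Aggregation.)* After a null step, let $(\tilde\xi_{k+1},\tilde\beta_{k+1})$ minimize $g^TD_kg+2\beta$ over all $(g,\beta)$ in the convex hull of $(\hat\xi_k,0)$, $(\xi_{k+1},\beta_{k+1})$ and $(\tilde\xi_k,\tilde\beta_k)$.

**Algorithm 2.** (Line Search).

*Data:* Constants $0<\varepsilon_L<\varepsilon_T<\varepsilon_R-\varepsilon_A<\varepsilon_R<1/2$, $\kappa\in(0,1/2)$ and $\omega\ge1$. Take $\gamma=0$ for convex $f$ and $\gamma>0$ otherwise. Initially, $t_A=0$ and $t=t_U=t_I^k$.

*Step 1: (Trial.)* Put $y=x_k+t\theta_kd_k$, take $\xi\in\partial f(y)$, and put
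$$\beta=\max\{|f(x_k)-f(y)+\xi^T(y-x_k)|,\ \gamma\|y-x_k\|^\omega\}.$$
Set $t_A=t$ if $f(y)\le f(x_k)-\varepsilon_Tt\theta_kw_k$, and set $t_U=t$ otherwise.

*Step 2: (Serious step.)* Stop if $f(y)\le f(x_k)-\varepsilon_Lt\theta_kw_k$ and, in addition, $t\ge t_{min}$ or $\beta>\varepsilon_A\theta_kw_k$.

*Step 3: (Null step.)* Stop if $-\beta+\theta_kd_k^T\xi\ge-\varepsilon_R\theta_kw_k$. If the preceding iteration was a null step, this test may be omitted a bounded number of times.

*Step 4: (Interpolation.)* Take $t\in[t_A+\kappa(t_U-t_A),\,t_U-\kappa(t_U-t_A)]$ and return to Step 1.

In [9], $t_I^k$ is computed from a bundle of earlier points, values and subgradients. We allow any deterministic function of the data collected so far, and call it an *initial step size rule*.

Write $\pi_k=s_k^Tu_k$. Two storage conventions occur in [9], and our results cover both. In the first, the pair $(s_k,u_k)$ of a serious step is stored whenever $\pi_k>0$. In the second, which is finally adopted there, the pair must also satisfy

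$$d_k^Tu_k>-\tilde\xi_k^Ts_k. \tag{3}$$

After a serious step with $\pi_k>0$, the matrix $D_{k+1}$ is obtained from $\vartheta I$, where $\vartheta=\pi_k/\|u_k\|^2$, by the updates

$$H\mapsto V_j^THV_j+\frac{s_js_j^T}{\pi_j},\qquad V_j=I-\frac{u_js_j^T}{\pi_j}.$$

Here $j$ runs in increasing order through the *list* of iteration $k$. This list consists of the last $r$ previously stored pairs (all of them, if there are fewer), followed by pair $k$, whether it is stored or not. The number $r\in\{m-1,m\}$ may depend only on whether pair $k$ is stored. Pairs with $\pi_j\le0$ are never used, so the BFGS matrices are positive definite.

Our counterexamples have no null steps. For the positive results we need the following condition.

**(N)** The SR1 matrices are well defined, positive definite and uniformly bounded. If all steps are eventually null steps, then $\tilde\xi_{k+1}^T(D_{k+1}-D_k)\tilde\xi_{k+1}\le0$ for all large $k$.

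Lemmas 1 and 10 of [9] are meant to supply these properties. They treat (3) as a test made with an SR1 direction, which is not the case after a serious step. We therefore keep (N) as a hypothesis.

The condition can be enforced. Fix $\Lambda\ge1$, and suppose that an SR1 matrix is undefined, has an eigenvalue outside $(0,\Lambda]$, or violates the inequality in (N) relative to an immediately preceding SR1 matrix. Then use $I$ in place of the SR1 matrices until the next serious step.

We next write down the update in the plane. For $v=(v^{(1)},v^{(2)})$, let $v^\perp=(v^{(2)},-v^{(1)})$. We also put $e_k=d_k/\|d_k\|$ and $\nu_k=\xi_k/\|\xi_k\|$.

**LEMMA 1.** *Let $n=2$, let all steps up to step $k$ be serious, and let $\pi_k>0$. Put $\chi(j)=\vartheta\|s_j\|^2$ for the first member $j$ of the list of iteration $k$. For consecutive members $j<j'$, put*

$$\chi(j')=\frac{(s_j^Ts_{j'}^\perp)^2}{\pi_j}+\chi(j)\left(\frac{s_{j'}^Tu_j}{\pi_j}\right)^2, \tag{4}$$

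*and write $\chi_k=\chi(k)$. Then the following hold.*

(a) *$D_{k+1}=s_ks_k^T/\pi_k+\chi_k\,u_k^\perp(u_k^\perp)^T/\pi_k^2$.*

(b) *If the first two steps in the list are parallel, deleting the first pair does not change $\chi_k$ or $D_{k+1}$.*

(c) *If $u_k=-\tau(\xi_k+b\xi_k^\perp)$ and $s_k^T\xi_{k+1}<0$, then $-D_{k+1}\xi_{k+1}$ is a positive multiple of*

$$e_k+\lambda(\nu_k^\perp-b\nu_k),\qquad \lambda=\frac{b\,\tau^2\chi_k\|\xi_k\|^3}{\pi_k\|s_k\|\,|s_k^T\xi_{k+1}|}. \tag{5}$$

PROOF. The matrices $V_j$ and $s_j^\perp(u_j^\perp)^T/\pi_j$ agree on the basis $u_j,s_j^\perp$. Hence the update maps $H$ to

$$\frac{s_js_j^T}{\pi_j}+\frac{(s_j^\perp)^THs_j^\perp}{\pi_j^2}\,u_j^\perp(u_j^\perp)^T.$$

By induction, $\chi(j)$ is the number $(s_j^\perp)^THs_j^\perp$ in this formula, which proves (a). If the first two steps $s_j,s_{j'}$ are parallel, (4) gives $\chi(j')=\vartheta\|s_{j'}\|^2$, which proves (b). For (c), insert $u_k^\perp=-\tau(\xi_k^\perp-b\xi_k)$ and $\xi_{k+1}^Tu_k^\perp=\xi_k^Tu_k^\perp=\tau b\|\xi_k\|^2$ into (a). □

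## 3 Nonconvergence Analysis

Throughout this section, the parameters of Algorithms 1 and 2 and the storage convention are arbitrary but fixed. We first prescribe gradients that steer the method along an ever flatter zigzag (Lemma 2). We then realize them by a smooth convex function (Lemma 3), and finally deduce Theorems 4 and 5.

The function will be almost affine along the run, so the directions are very long and (2) retains only their orientation. By the first term of (4), a tiny change of the gradient can turn the direction sharply if it is much larger than the preceding change. These changes must tend to zero, so we periodically reset them to a much smaller size. At a reset, the second term of (4) does the turning, provided that the current step is much steeper than the oldest step in the list.

In Lemma 2 we count iterations from zero, and there is no objective function yet. We are given $\xi_0$ with $\|\xi_0\|=h>0$, a positive multiple $d_0$ of $-\xi_0$ with $\|d_0\|\ge C$, and an arbitrary memory of pairs with $\pi_j>0$. At iteration $k$, a step size $t_k\in[t_{min},t_{max}]$ and a sign $\iota_{k+1}=\pm1$ are announced, possibly depending on the past. We put $x_{k+1}=x_k+t_k\theta_kd_k$ and choose $\xi_{k+1}$. Then $d_{k+1}$ is computed as after a serious step.

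Let $\mu_k=2^{-k}\mu$ with $\mu>0$. The constants implied by $O$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $h$ and on the parameters of the method. The relation $\asymp$ is used only between positive quantities.

**LEMMA 2.** *For all sufficiently small $\mu$, the vectors $\xi_k$ can be chosen so that the following hold.*

(i) *No correction occurs, $\|d_k\|\ge C$, $w_k\to\infty$, and*
$$\xi_{k+1}^Ts_k\le\tfrac12\xi_k^Ts_k<0. \tag{6}$$

(ii) *The $\xi_k$ converge to a vector $\xi_*=\xi_0+O(\mu)$. Rotate the coordinates so that $\xi_*=(0,h_*)$ with $h_*>0$, and put $\delta_k=-s_k^{(2)}$. Then $u_k=-\eta_k(c_k,1)$, where $\eta_k>0$, and*
$$|c_k|\lesssim\mu_k^4,\qquad \delta_k\gtrsim\mu_k^3,\qquad \sum_k\eta_k\delta_k^{-N}<\infty\quad\text{for every }N\ge0.$$

(iii) *In these coordinates, $e_k=(0,-1)+O(\mu)$ for $k\le m+2$, and $e_k=(\iota_k,0)+O(\mu_k)$ for $k\ge m+3$.*

(iv) *For given step sizes and signs, the $\xi_k$ and $s_k$ do not depend on $\|d_0\|$ or on the initial memory.*

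PROOF. *The prescription.* Let $M=2m+3$, and write $k=lM+i$ with $0\le i<M$. We call $l$ the block and $i$ the position of $k$. Put $\tau_k=2^{-l^2}\mu_k^{16(M-i)}$. Then

$$\tau_k\le\mu_k^{16},\qquad \frac{\tau_k}{\tau_{k-1}}\gtrsim\mu_k^{-16}\ \text{ if } i\ge1,\qquad \tau_k\le\tau_{k-1}\ \text{ if } i=0<k. \tag{7}$$

We take

$$\xi_{k+1}=\xi_k-\tau_k(\xi_k+b_k\xi_k^\perp),\qquad |b_k|\le\mu_k^4.$$

For any such numbers $b_k$,

$$\|\xi_k\|\asymp1,\qquad \|\xi_j-\xi_k\|\lesssim\mu_k^{16}\quad (j\ge k). \tag{8}$$

In this proof, $d_k$ denotes the direction before any correction. Define its slope by $\sigma_k=-\nu_k^Te_k$. We choose the $b_k$ inductively so that $\sigma_k=1$ for $k\le m+1$, $\sigma_{m+2}\ge1/2$, and, for $k\ge m+3$,

$$\operatorname{sign}(e_k^T\nu_k^\perp)=\iota_k,\qquad \sigma_k=\begin{cases}\mu_k,& i\le2,\\ \mu_k^3,& i\ge3.\end{cases} \tag{9}$$

The values in (9) are attained exactly, so the implied constants do not accumulate during the induction.

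*Consequences of the induction hypothesis.* Suppose that the slopes are as prescribed up to index $k$. For $\max\{0,k-2\}\le j\le k$, we have $-u_j=\tau_j(\xi_k+O(\mu_k^4))$. Since $\sigma_k\ge\mu_k^3$, this gives, for every admissible $b_k$,

$$e_k^Tu_j\asymp\tau_j\sigma_k. \tag{10}$$

We claim that

$$s_k=t_kCe_k,\qquad \pi_k\asymp\tau_k\sigma_k,\qquad -s_k^T\xi_{k+1}\asymp\sigma_k. \tag{11}$$

By (10), both (11) and (6) follow once $\|d_k\|\ge C$ and no correction is made. For $k=0$ this is assumed. For $k\ge1$, the secant equation $D_ku_{k-1}=s_{k-1}$ and (11) at index $k-1$ give $u_{k-1}^Td_k=-s_{k-1}^T\xi_k\asymp\sigma_{k-1}$. By (10),

$$\|d_k\|\asymp\frac{\sigma_{k-1}}{\tau_{k-1}\sigma_k},\qquad -\xi_k^Td_k\asymp\frac{\sigma_{k-1}}{\tau_{k-1}}\gtrsim\mu_k^{-13}. \tag{12}$$

For small $\mu$, this excludes a correction and yields $\|d_k\|\ge C$. Thus (11) holds, and (i) will follow when the induction is complete.

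For $k\ge1$, the ratio of the two sides of (3) is

$$\frac{d_k^Tu_k}{-\xi_k^Ts_k}\asymp\frac{\tau_k\sigma_{k-1}}{\tau_{k-1}\sigma_k}.$$

This is $\gtrsim\mu_k^{-13}$ if $i\ge1$, and $\lesssim\mu_k^2$ if $i=0$. Hence, under either convention, all pairs at positions $i\ge1$ are stored, and the indices in the list of iteration $k$ do not depend on $b_k$. In particular, $e_{k+1}$ is continuous in $b_k$. By (11), the number $\lambda$ in (5) has the sign of $b_k$, and for $b_k\neq0$,

$$|\lambda|\asymp|b_k|\,\tau_k\chi_k/\sigma_k^2. \tag{13}$$

*The first steps.* For $k\le m$, take $b_k=0$. Lemma 1(a) gives $d_{k+1}=(1-\tau_k)s_k/\tau_k$, whatever the list contains, so $\sigma_{k+1}=1$. Pairs $1,\dots,m$ are stored, and so all later lists contain only pairs with indices at least $1$. This gives (iv).

For $k=m+1$, take $b_k=\mu_k^4$. All steps in the list are parallel, so $\chi_k=\vartheta\|s_k\|^2\asymp1/\tau_k$ by Lemma 1(b). Thus $\lambda\asymp\mu_k^4$. By (5),

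$$e_{m+2}=-\nu_0+O(\mu^4),\qquad |e_{m+1}^Te_{m+2}^\perp|\asymp\mu_{m+2}^4, \tag{14}$$

and in particular $\sigma_{m+2}\ge1/2$.

*The later steps.* Let $k\ge m+2$, and consider the two extreme choices $b_k=\pm\mu_k^4$. We show that both make $|\lambda|$ large. Then, by (5) and (8), $e_{k+1}^T\nu_{k+1}^\perp$ has the sign of $b_k$, and

$$\sigma_{k+1}\lesssim\sigma_k/|\lambda|+\mu_k^4. \tag{15}$$

Suppose first that $i\ge2$. Then pair $k-1$ precedes pair $k$ in the list, and we claim that $|e_{k-1}^Te_k^\perp|\gtrsim\mu_k^4$. For $k=m+2$ this is (14). For larger $k$, we have $|\sigma_k-\sigma_{k-1}|\ge\mu_k^3$, and

$$2|e_{k-1}^Te_k^\perp|\ge\min_\pm\|e_k\pm e_{k-1}\|\ge|\sigma_k-\sigma_{k-1}|-O(\mu_k^{16}).$$

The first term of (4) now gives $\chi_k\gtrsim\mu_k^8/\tau_{k-1}$. By (7) and (13), $|\lambda|\gtrsim\mu_k^{-4}$. Hence $\sigma_{k+1}\lesssim\mu_k^4$ by (15), which is smaller than the value required in (9).

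Suppose next that $i\le1$, so that $l\ge1$. The list has at least three members, and at most two of them belong to block $l$. Its first member $j_1$ is therefore among the last $m$ indices of block $l-1$, and $\sigma_{j_1}\asymp\mu_k^3$. Consecutive members $j<j'$ differ by at most two, so $s_{j'}^Tu_j/\pi_j\asymp\sigma_{j'}/\sigma_j$ by (10). Also $\vartheta\asymp\sigma_k/\tau_k$ and $\sigma_k=\mu_k$. Repeated use of the second term of (4) yields

$$\chi_k\gtrsim\frac{\sigma_k}{\tau_k}\left(\frac{\sigma_k}{\sigma_{j_1}}\right)^2\asymp\frac{1}{\tau_k\mu_k^3}.$$

Hence $|\lambda|\gtrsim\mu_k^{-1}$ and $\sigma_{k+1}\lesssim\mu_k^2$. This is again smaller than the required value, which is now $\mu_{k+1}$.

In both cases, let $\sigma$ be the required value. As $b_k$ runs through $[-\mu_k^4,\mu_k^4]$, the number $e_{k+1}^T\nu_{k+1}^\perp$ passes continuously from below $-\sqrt{1-\sigma^2}$ to above $\sqrt{1-\sigma^2}$. Choose $b_k$ so that it equals $\iota_{k+1}\sqrt{1-\sigma^2}$. Since $D_{k+1}$ is positive definite, $\sigma_{k+1}>0$, and so $\sigma_{k+1}=\sigma$. The induction is complete.

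Finally, (8) gives the convergence of $(\xi_k)$, together with $-u_k=\tau_k(\xi_*+O(\mu_k^4))$ and $\delta_k\asymp\sigma_k$. Thus $\eta_k\asymp\tau_k\le2^{-l^2}$, while $\delta_k^{-N}$ grows at most exponentially in $l$. This proves (ii). Statement (iii) follows from (8), (9) and (14). □

Let $\mathcal F$ denote the class of convex $C^\infty$ functions on $\mathbb R^2$ with bounded Hessian and bounded level sets.

**LEMMA 3.** *Let $x_k,\xi_k\in\mathbb R^2$ for $k\ge k_0$, and put $s_k=x_{k+1}-x_k$, $z_k=x_k^{(2)}$ and $\delta_k=z_k-z_{k+1}$. Suppose that all $x_k^{(1)}$ lie in a compact interval $J$ of length $|J|>0$, that $z_k$ decreases strictly to a finite limit $z_*$, and that $\xi_k\to(0,h_*)$ with $h_*>0$. Suppose also that $\xi_{k+1}-\xi_k=-\eta_k(c_k,1)$, where*

$$\eta_k>0,\qquad |J|\,|c_k|\le\delta_k/4,\qquad \sum_k\eta_k\delta_k^{-N}<\infty\quad(N\ge0).$$

*Then there is $f\in\mathcal F$ such that*

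(a) *$\nabla f=\xi_k$ on $J\times\{z_k\}$, and $\nabla f=\xi_{k_0}$ on $J\times[z_{k_0},\infty)$;*

(b) *$f(x_{k+1})-f(x_k)=\frac12(\xi_k+\xi_{k+1})^Ts_k$;*

(c) *$f\ge\min f+h_*$ on $J\times[z_*,\infty)$.*

PROOF. Take a smooth convex function $\psi$ with $\psi(t)=\max\{t,0\}$ for $|t|\ge1/4$. Take smooth convex functions $W$ and $F$ that vanish on $J$ and on $[z_*-1,\infty)$, respectively. Outside these sets, let their second derivatives be positive, and equal to $1$ far away. With $L_k(x)=(c_k,1)^T(x-x_k-s_k/2)/\delta_k$, define

$$f(x)=h_*x^{(2)}+W(x^{(1)})+F(x^{(2)})+\sum_{k\ge k_0}\eta_k\delta_k\,\psi(L_k(x)). \tag{16}$$

The series converges locally uniformly. For $N\ge1$, the derivatives of order $N$ of its $k$th term are bounded by a constant times $\eta_k\delta_k^{1-N}$. Hence $f$ is smooth and convex and has a bounded Hessian. The series is nonnegative and the sum of the other three terms is coercive, so $f\in\mathcal F$.

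We have $L_k\ge1/4$ on $J\times[z_k,\infty)$ and $L_k\le-1/4$ on $J\times(-\infty,z_{k+1}]$. On $J\times\{z_k\}$, therefore, the terms with index $j<k$ vanish together with their gradients, and those with $j\ge k$ are on their affine branches. The gradient there is $(0,h_*)+\sum_{j\ge k}\eta_j(c_j,1)=\xi_k$. The same argument applies above $z_{k_0}$, which proves (a). It also gives

$$f(x_{k+1})-f(x_k)=\xi_{k+1}^Ts_k+\tfrac12\eta_k(c_k,1)^Ts_k,$$

which is (b). Finally, $f\ge h_*z_*$ on $J\times[z_*,\infty)$, whereas $f=h_*(z_*-1)$ on $J\times\{z_*-1\}$. □

For convex $f$, inequality (6) ensures that the first trial point is accepted as a serious step, because $t_I^k\ge t_{min}$ and

$$f(x_k+s_k)-f(x_k)\le\xi_{k+1}^Ts_k\le\tfrac12\xi_k^Ts_k=-\tfrac12t_k\theta_kw_k. \tag{17}$$

**THEOREM 4.** *For every initial step size rule, there are $f\in\mathcal F$ and $x_1\in\mathbb R^2$ for which Algorithm 1 accepts every first trial point as a serious step, makes no correction, and generates an infinite sequence with*

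$$w_k\to\infty\qquad\text{and}\qquad\lim_{k\to\infty}f(x_k)>\min f.$$

*In particular, no cluster point of $(x_k)$ is stationary.*

PROOF. We count iterations from zero and apply Lemma 2 with $h=C$, $d_0=-\xi_0$ and an empty memory. Define the numbers $f_0=0$ and $f_{k+1}=f_k+\frac12(\xi_k+\xi_{k+1})^Ts_k$. Let $t_k$ be the step size that the rule returns for the data $(x_j,f_j,\xi_j)$, $j\le k$.

Put $X_k=(x_k-x_0)^T\nu_0^\perp$, and take $\iota_k=-1$ if $X_k>0$ and $\iota_k=1$ otherwise. By Lemma 2(ii) and (iii), $X_{k+1}-X_k$ has the sign $\iota_k$ for $k\ge m+3$. Hence $|X_k|\le(m+3)t_{max}C$. Part (iii) also gives $\sum_k\delta_k\lesssim1$. Thus $\|x_k-x_0\|\lesssim1$, uniformly in $\mu$.

Since $|c_k|/\delta_k\lesssim\mu$, Lemma 3 applies for small $\mu$. Add a constant to the resulting function so that $f(x_0)=0$. Then $f(x_k)=f_k$ and $\nabla f(x_k)=\xi_k$ for all $k$. By (17) and induction, Algorithm 1 reproduces the prescribed run. The conclusions follow from Lemmas 2(i) and 3(c). □

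All hypotheses of [9, Theorem 12] hold in this example. Since $\inf_kw_k>0$, the method also fails to terminate for every sufficiently small positive tolerance.

We now show that the starting point need not be exceptional, and that the flat part of $f$ need be only slightly longer than $C$.

**THEOREM 5.** *Let $t_I^k=1$ for all $k$, and let $L>C$. There are a function $f\in\mathcal F$ that is constant on no segment of length $L$, and a nonempty open set $U$, such that the conclusions of Theorem 4 hold for every $x_1\in U$. Moreover, $(x_{2k})$ and $(x_{2k+1})$ converge to two points at distance $C$.*

PROOF. We place three steps in front of the run of Lemma 2. The first brings all starting points to the same height. The other two make the limiting gradient exactly vertical, so that the run can be translated horizontally.

*The first three steps.* Put $a=C/20$. For $x_1=(v,z)$ with $2C/3<z<C$, we prescribe

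$$\xi_1=(0,z),\qquad \xi_2=(0,10a),\qquad \xi_3=(p,8a),$$

and a vector $\xi_4$ near $(0,7a)$, where $p$ is small. Then $x_2=(v,0)$. The direction $d_2$ points vertically downwards and has length $Cz/(2z-C)\in(C,2C)$. Hence $s_2=(0,-C)$.

For $p=0$ and $\xi_4=(0,7a)$, we have $d_3=(0,-4C)$ and $d_4=(0,-7C)$, and no correction occurs. For $k=1,2,3$, we have $\pi_k>0$, inequality (6) holds strictly, and (3) fails strictly. These inequalities persist for nearby $(p,\xi_4)$, and the neighborhood can be chosen independently of $x_1$. By Lemma 1(b), pair 1 has no influence on $D_3$ or $D_4$. Thus $d_3$ and $d_4$ are smooth functions of $(p,\xi_4)$ that do not depend on $x_1$.

Keep $\xi_4=(0,7a)$, and write $u_k=-\tau_k(\xi_k+b_k\xi_k^\perp)$ for $k=2,3$. Up to errors $O(p^2)$,

$$\tau_2=\frac15,\qquad b_2=-\frac{p}{2a},\qquad \tau_3=\frac18,\qquad b_3=\frac{7p}{8a}.$$

At $p=0$ all steps are parallel, so $\chi_k=\vartheta C^2$ there. Formula (5) then gives $\lambda=b_k/(1-\tau_k)+O(p^2)$ in each of the two steps. Consequently,

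$$e_4^{(1)}=-\frac{5p}{8a}+\frac pa+O(p^2)=\frac{3p}{8a}+O(p^2).$$

By the implicit function theorem, for every $\xi_4$ close to $(0,7a)$ there is a $p$ with $e_4=-\xi_4/\|\xi_4\|$. Moreover, $p\to0$ as $\xi_4\to(0,7a)$.

*The function.* Take the run of Lemma 2 with $h=7a$, unit step sizes, and alternating signs with $\iota_{m+3}=1$. Rotate it so that $\xi_*=(0,h_*)$. Its initial gradient tends to $(0,7a)$ as $\mu\to0$. Use this gradient as $\xi_4$, and choose $p$ as above. By Lemma 2(iv), the same run can be attached at $x_4$ for every $z$.

Choose $\alpha>0$ with $C+4\alpha<L$, and put $J=[-2\alpha,C+2\alpha]$. For $v=0$ and small $\mu$, Lemma 2(iii) shows that all $x_k^{(1)}$ lie in $[-\alpha,C+\alpha]$. As $\mu\to0$, we have $c_2,c_3\to0$ and $\delta_2,\delta_3\to C$. Thus Lemma 3 applies to the run with $v=0$, with $k_0=2$.

To the function (16) we add $\Phi(x^{(2)})$, where $\Phi(0)=0$ and $\Phi'(z)=\frac C2\psi(2z/C-1)$. The sum, still denoted by $f$, belongs to $\mathcal F$ and is unchanged for $x^{(2)}\le0$. On

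$$U=(-\alpha,\alpha)\times(2C/3,C)$$

we have $\nabla f(v,z)=(0,z)$, as prescribed. By Lemma 3(a) and (17), the run from $(v,z)\in U$ is, from $x_2$ on, the constructed run translated by $(v,0)$. This gives the conclusions of Theorem 4. The steps equal $(\pm C,0)$, with alternating signs, up to summable errors, so the even and odd iterates converge to points at distance $C$.

*Segments.* Suppose that $f$ is constant on a nondegenerate segment. Then each convex summand of $f$ is affine on it. Unless the segment is horizontal, the term $F$ confines it to $x^{(2)}\ge z_*-1$, where $\partial_2f\ge h_*$. In particular it is not vertical, and so the term $W$ confines it to $J\times\mathbb R$.

On $J\times[z_*-1,\infty)$ we have $|\partial_1f|\le\bar c\,\partial_2f$, where $\bar c=\sup_k|c_k|$. The segment therefore has length at most $|J|\sqrt{1+\bar c^2}$. This is less than $L$ for small $\mu$. □

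Both theorems extend to $n>2$. It suffices to add, for each further variable, a function like $W$ that vanishes on a sufficiently short interval, and to start inside these intervals.

## 4 Convergence Analysis

In this section, $n$ is arbitrary and $f$ is locally Lipschitz continuous. We assume that $\{x\mid f(x)\le f(x_1)\}$ is bounded, that every line search is finite, and that (N) holds. All trial points lie within distance $t_{max}C$ of this level set, so all subgradients and aggregate subgradients are bounded.

Lemma 6 records what the arguments of [9, 18] give without a bound on the BFGS matrices. We include its proof for completeness. The proof of part (a) also shows that the algorithm can stop only at a stationary point, so we consider infinite runs.

**LEMMA 6.** *The following statements hold for Algorithm 1, and they remain true if its BFGS matrices are replaced by arbitrary positive definite matrices.*

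(a) *If $x_k\to\bar x$ and $w_k\to0$ along a subsequence, then $\bar x$ is stationary.*

(b) *If there are finitely many serious steps, then $w_k\to0$.*

(c) *Otherwise, $\theta_kw_k\to0$ along the serious steps.*

PROOF. (a) Step 2 of Algorithm 1 ensures that $w_k\ge\varrho\|\tilde\xi_k\|^2+2\tilde\beta_k$. The pair $(\tilde\xi_k,\tilde\beta_k)$ is a convex combination of pairs $(\xi_j,\beta_j)$, where $\xi_j\in\partial f(y_j)$ and $\beta_j$ is the locality measure of $y_j$ relative to $x_k$.

For convex $f$, it follows that $f(y)\ge f(x_k)+\tilde\xi_k^T(y-x_k)-\tilde\beta_k$ for all $y$, and we pass to the limit. For $\gamma>0$ and any $R>0$, the points with $\|y_j-x_k\|>R$ have total weight at most $\tilde\beta_k/(\gamma R^\omega)$, which tends to zero. Since $\partial f$ is upper semicontinuous and has compact convex values, $0\in\partial f(\bar x)$.

(b) Dividing the null step test by $\theta_k\le1$ gives $\beta_{k+1}+\xi_{k+1}^TD_k\tilde\xi_k\le\varepsilon_Rw_k$. Use the weights $(0,\lambda,1-\lambda)$ in the aggregation problem, and note that $\tilde\xi_k^TD_k\tilde\xi_k+\tilde\beta_k\ge w_k/2$. By (N), there is a constant $K$ such that, for large $k$ and all $\lambda\in(0,1]$,

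$$w_{k+1}\le\big(1-\lambda(1-2\varepsilon_R)\big)w_k+K\lambda^2.$$

Hence $\limsup w_k\le K\lambda/(1-2\varepsilon_R)$, and we let $\lambda\to0$.

(c) The descent test gives $t_k\theta_kw_k\to0$ along the serious steps. If $\theta_kw_k$ were bounded away from zero on a subsequence of them, then $t_k\to0$ and $\|s_k\|\le t_kC\to0$ on it. This would give $\beta_{k+1}\to0$, although acceptance with $t_k<t_{min}$ requires $\beta_{k+1}>\varepsilon_A\theta_kw_k$. □

**THEOREM 7.** *Under the assumptions of this section, let $f$ be convex. Put $t_0=1$ if $t_I^k=1$ for all $k$, and $t_0=\min\{t_{min},\kappa\}$ otherwise. If $f_\infty=\lim f(x_k)$ exceeds $\min f$, then there are only finitely many null steps, and $f$ equals $f_\infty$ on a segment of length $t_0C$.*

PROOF. No cluster point is stationary. By Lemma 6, $\liminf w_k>0$, there are infinitely many serious steps, and $\theta_k\to0$ along them. By (N), $\theta_k$ is bounded away from zero in the iterations that follow a null step. Hence only finitely many serious steps follow a null step, and eventually all steps are serious.

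Consider a line search that follows a serious step. Suppose that a trial with $t\le1$ sets $t_U=t$. By convexity and $\gamma=0$,

$$-\beta+\theta_kd_k^T\xi=f(y)-f(x_k)+(1-t)\theta_kd_k^T\xi\ge\frac{f(y)-f(x_k)}{t}>-\varepsilon_T\theta_kw_k.$$

Since $\varepsilon_T<\varepsilon_R$, this trial ends the search. A first trial that sets $t_A=t$ also ends it, because $\varepsilon_L<\varepsilon_T$ and $t_I^k\ge t_{min}$. Interpolation therefore occurs only if $t_I^k>1$, and always with $t_U>1$. It then produces a value $t\ge\kappa t_U>\kappa$. Thus $t_k\ge t_0$ for all large $k$.

Since eventually $\theta_k<1$, we obtain $\|s_k\|=t_kC\ge t_0C$. On the segment from $x_k$ to $x_{k+1}$, convexity gives

$$f(x_k)-t_k\theta_kw_k\le f\le f(x_k).$$

Both bounds tend to $f_\infty$. A convergent subsequence of these segments yields the required segment. □

Under the assumptions of this section, the method thus minimizes all strictly convex functions and all convex functions of one variable. It also minimizes all real analytic convex functions, since such a function, if constant on a segment, is constant on the whole line through it.

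The runs in Theorem 5 satisfy (N) vacuously. For unit initial steps, the length $C$ in Theorem 7 therefore cannot be increased. Likewise, the dimension in Theorems 4 and 5 cannot be lowered, and $C^\infty$ cannot be replaced by real analytic.

The counterexamples exploit the fact that the correction test is applied to a direction that is shortened afterwards. Testing the shortened direction restores a safeguard of the classical angle type. Other remedies restrict or modify the updates themselves (see, e.g., [6, 14]).

**THEOREM 8.** *Modify Algorithm 1 by multiplying each BFGS matrix $D_k$ by $C/\|D_k\xi_k\|$ at the end of Step 1 whenever $\|D_k\xi_k\|>C$. Then, under the assumptions of this section, every cluster point of $(x_k)$ is stationary.*

PROOF. After a serious step, we now have $\|d_k\|\le C+\varrho\|\xi_k\|$. After a null step, $\|d_k\|$ is bounded by (N). Hence $\inf_k\theta_k>0$.

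If there are finitely many serious steps, apply Lemma 6(b) and (a). Otherwise, $w_k\to0$ along the serious steps by Lemma 6(c). Every iterate is the base point of a serious step, so every cluster point is a limit of such base points, and Lemma 6(a) applies. □

The modification costs $O(n)$ operations per iteration, and it changes nothing in a run whose directions never exceed the length $C$.

## 5 Conclusion

Bounding the length of the direction does not make the limited memory bundle method of [9] globally convergent, even for smooth convex functions of two variables. With a bounded level set, finite line searches, condition (N) and unit initial steps, failure on a convex function requires a flat segment of length $C$, and this length is sharp. Under the first three of these assumptions, shortening the direction before the correction test gives global convergence for locally Lipschitz functions.

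Two questions remain open. Our functions have infinitely many different gradients along the run, and we do not know whether the unmodified method can fail under (N) on a convex polyhedral function. We also have not examined which later variants of the method share the defect.
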